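\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{observation}{Observation}

\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\Topt}{T_{\mathrm{opt}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\RAM}{\texttt{ReduceAndMin}}

\title{On Safe Local Reductions of Matrix Chains\\[4pt]
\large Wider Windows Lower the Worst-Case Factor,
Essential Parenthesisations Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chin's algorithm for the matrix chain multiplication problem shortens the chain
with a local test and then fans out from a smallest dimension. L\'opez, Karlsson
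and Bientinesi finish instead with the best of the essential parenthesisations.
They state that this lowers the approximation factor from $1.155$ to at most
$1.143$, and conjecture that the true factor is smaller still. We show that it is
exactly $2/\sqrt3\approx1.155$, the same as Chin's. We then determine how far
this design can be taken. Fix $d\ge1$ and consider reductions that preserve
optimality and read only $d+2$ consecutive dimensions and the smallest dimension.
We show that (a) one such reduction, followed by fanning out, runs in linear time
and has factor exactly $\rho_d=1+1/(2d+1+2\sqrt{d(d+2)})$, and (b) if any such
reductions are followed by minimising over $M$ parenthesisations fixed in
advance, then the best possible factor on chains of $n$ matrices is
$\rho_d-\Theta(\sqrt{(\log M)/n})$, for large $n$ and $n^3\le M\le2^n$. We also
find the exact factor of Chin's algorithm for every $n$.
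\end{abstract}

\section{Introduction}\label{sec:intro}

We study approximation algorithms for the matrix chain multiplication problem
(MCP) in the usual cost model, which charges $abc$ for the product of an
$a\times b$ and a $b\times c$ matrix.

\begin{problem}[MCP]
An instance of length $n\ge3$ is a sequence $\bk=(k_0,\dots,k_n)$ of positive
integers. It describes a product $M_1M_2\cdots M_n$ in which $M_i$ has $k_{i-1}$
rows and $k_i$ columns. The task is to parenthesise the product so that the total
cost of its $n-1$ multiplications is least.
\end{problem}

The algorithm of \citet{chin} has two stages. The first performs multiplications
that a test on three consecutive dimensions and the smallest dimension proves to
be optimal. The second evaluates the remaining chain outwards from a smallest
dimension. \citet{lkb} showed that the parenthesisations that fan out from a
dimension in this way are precisely the \emph{essential} ones: those that cannot
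be discarded without an unbounded loss. Their algorithm \RAM{} keeps Chin's first
stage and then takes the cheapest essential parenthesisation. They state that its
factor is at most $8/7<1.143$ and conjecture that this bound is not tight.

The bound fails on the chain of $80$ matrices whose dimensions are $1,3,3$
repeated $27$ times (Example~\ref{ex:80}). In fact, the factor of \RAM{} is
exactly $2/\sqrt3$ (Theorem~\ref{thm:ram}). This raises the question of what it
takes to improve an algorithm of this design. One can let the test read more
dimensions, or give the second stage more candidates. We quantify both options.

For a test on up to $d+2$ consecutive dimensions, the governing constant is
\begin{equation}\label{eq:rho}
  \rho_d:=1+\frac{1}{2d+1+2\sqrt{d(d+2)}} .
\end{equation}
Here $\rho_0=2$ and $\rho_1=2/\sqrt3$ are the known factors of Chandra's and
Chin's algorithms, and the sequence continues with $\rho_2\approx1.094$ and
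$\rho_3\approx1.068$. For every $d\ge1$ we give an $O(d^2n)$ algorithm with factor
$\rho_d$, and we find its exact factor on each length (Theorem~\ref{thm:exact}).
The case $d=2$ restores a linear-time guarantee below $1.143$.

More candidates help very little. Fix $d\ge1$, allow any optimality-preserving
tests of this size, and let the second stage choose among any $M$
parenthesisations fixed in advance. The factor on length $n$ is then at least
$\rho_d-O(\sqrt{\log(2M)/n})$ (Theorem~\ref{thm:lower}). This gain is attained, up
to a constant factor, for large $n$ and $n^3\le M\le2^n$
(Theorem~\ref{thm:upper}).

\section{Related Work}\label{sec:related}

Exact algorithms go back to the cubic dynamic programme of \citet{godbole}.
\citet{yao} reduced the time to $O(n^2)$, and \citet{hs82,hs84} to $O(n\log n)$.
We use Hu and Shing's formulation of the MCP as a triangulation problem. Two
further ideas come from this line of work: splitting a polygon at its lightest
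vertices, and judging a diagonal by comparing it with a fan. Our
Lemma~\ref{lem:safe} extends Chin's test and is close in spirit to Hu and Shing's
structure theory; we prove it directly.

Linear-time approximation began with \citet{chandra}, who obtained the factor $2$
by fanning out from a smallest dimension. \citet{chin} added the reduction stage,
proved the factor $1.25$, and found that instances of the form $(1,1,t,t,1)$
approach $2/\sqrt3$. Our hard instances are built from widened copies of this
example. The matching upper bound is due to \citet{hs81}; we obtain it again as a
special case.

The bound $8/7$ in \citet[Lemma~6]{lkb} is derived from Theorem~8 of \citet{hs81}.
As quoted there, that theorem bounds the relative error of Chin's algorithm on
length $n$ by
\begin{equation}\label{eq:quoted}
  R(n)=\frac{t-1}{t^2+t+n-3}\bigg|_{t=1+\sqrt{n-1}}=\frac1{3+2\sqrt{n-1}} .
\end{equation}
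We show that this formula is exact for $n=4,5,6$ and too small for every $n\ge7$.
We have not consulted the original theorem, so the correction concerns the
statement as quoted. The characterisation of useful and essential
parenthesisations in \citet{lkb} is unaffected, as are its experiments, which have
$n\le10$.

More recently, \citet{lkb25} used fixed sets of parenthesisations, obtained by
enlarging the essential set, to compile generalised chains with symbolic sizes.
We know of no earlier lower bound for such sets when they follow a reduction
stage.

\section{Preliminaries}\label{sec:prelim}

Place vertices $0,\dots,n$ around a convex polygon and give vertex $i$ the weight
$k_i$. The product of $M_{a+1}\cdots M_c$ and $M_{c+1}\cdots M_b$ corresponds to
the triangle $(a,c,b)$, of cost $k_ak_ck_b$. Parenthesisations thus correspond to
triangulations. We write $T(\cA,\bk)$ for the cost of a triangulation $\cA$ and
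$\Topt(\bk)$ for the least cost. The essential parenthesisation $\cE_n^h$ is the
\emph{fan} from $h$, in which every triangle contains $h$.

The \emph{factor on length $n$} of an algorithm is the supremum, over the
instances of length $n$, of the cost of its output divided by $\Topt$. Its
\emph{factor} is the supremum over all lengths. Scaling an instance does not change
cost ratios. We therefore allow rational weights and \emph{normalise the smallest
weight to $1$}. We fix a vertex $m$ with $k_m=1$.

A \emph{window} $W=[a,b]$ is a path of consecutive vertices from $a$ to $b$ along
the boundary that misses at least one vertex of the polygon. It may pass from $n$
to $0$. Its \emph{length} $|W|\ge1$ is its number of edges. Let $S(W)$ be the sum of
$k_xk_y$ over its edges $xy$. Let $\Topt(W)$ be the optimal cost of the polygon
formed by its vertices, which is $0$ if $|W|=1$. Define
\[
  g(W):=S(W)-\Topt(W)-k_ak_b .
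\]
In a fan from a vertex of weight $1$ outside $W$, the triangles on the edges of $W$
cost $S(W)$. Hence $g(W)$ is the saving from using the diagonal $ab$ instead. We
call $W$ \emph{reducible} if $g(W)>0$, and \emph{minimal reducible} if in addition
no proper subwindow is reducible. Windows of length $1$ have $g=0$. A window
$(a,c,b)$ of length $2$ is reducible if and only if
\begin{equation}\label{eq:chin}
  \frac1{k_c}<\frac1{k_a}+\frac1{k_b}-1 ,
\end{equation}
which is Chin's test.

Let $W^*$ be the polygon formed by $W$ and one new vertex $*$ of weight $1$, and
put $G(W):=S(W)-\Topt(W^*)$. In a triangulation of $W^*$, the triangles at $*$ cut
$W$ into consecutive subwindows. Therefore
\begin{equation}\label{eq:G}
  G(W)=\max\sum_i g(X_i),
\end{equation}
where the maximum is over all ways to cut $W$ into consecutive subwindows $X_i$. In
particular, $G(W)\ge g(W)$, and $G(W)=0$ if $W$ has no reducible subwindow.

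The following description of the triangles crossed by a diagonal is used twice.

\begin{observation}\label{obs:strip}
Let $xy$ be a diagonal that is absent from a triangulation. The triangles that it
crosses form a \emph{strip}, bounded by a path $x,u_1,\dots,u_\alpha,y$ on one side
of $xy$ and a path $x,v_1,\dots,v_\beta,y$ on the other, with $\alpha,\beta\ge1$. The
strip consists of the end triangles $(x,u_1,v_1)$ and $(y,u_\alpha,v_\beta)$, one
triangle on each edge $u_iu_{i+1}$ whose third vertex is some $v_j$, and one
triangle on each edge $v_jv_{j+1}$ whose third vertex is some $u_i$.
\end{observation}

From now on $d\ge1$ is an integer, and
\[
  p:=d+2,\qquad t_d:=1+\sqrt{p/d},\qquad
  \eta_d:=1-\frac1{\rho_d}=\frac1{2d+2+2\sqrt{dp}} .
\]
Note that $2<t_d\le1+\sqrt3$. For $t=1+s>1$ we have
$(dt^2+2t)/(t-1)=ds+2d+2+p/s$. By the AM--GM inequality,
\begin{equation}\label{eq:eta}
  t-1\le\eta_d\,(dt^2+2t)\quad\text{for all }t\ge1,
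  \text{ with equality exactly at }t=t_d .
\end{equation}

\section{Wider windows give smaller factors}\label{sec:upper}

In this section, we extend Chin's reduction to longer windows and bound the error
of fanning out afterwards. Both steps rest on the next lemma, which limits the
loss from cutting a window at its lightest interior vertex.

\begin{lemma}\label{lem:split}
Let $W=[a,b]$ have length at least $2$, and let $c$ be an interior vertex of least
weight. Then
\[
  G(W)\le G([a,c])+G([c,b])+\max\{0,\;k_c-k_ak_b\}.
\]
\end{lemma}

\begin{proof}
Since $S$ is additive, it suffices to find a triangulation of $W^*$ that contains
the diagonal $*c$ and costs at most $\Topt(W^*)+\max\{0,k_c-k_ak_b\}$. Take an
optimal triangulation. If it lacks $*c$, apply Observation~\ref{obs:strip} with
$x=*$ and $y=c$, and retriangulate the strip as a fan from $*$.

The triangles on the edges $u_iu_{i+1}$ and $v_jv_{j+1}$ do not become more
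expensive, because $*$ has weight $1$. The two end triangles are replaced by
$(*,u_\alpha,c)$ and $(*,v_\beta,c)$. The cost thus grows by at most
\[
  k_c\,(k_{u_\alpha}+k_{v_\beta}-k_{u_\alpha}k_{v_\beta})-k_{u_1}k_{v_1}
  \le k_c-k_{u_1}k_{v_1},
\]
where we used $(k_{u_\alpha}-1)(k_{v_\beta}-1)\ge0$. If $\{u_1,v_1\}=\{a,b\}$, the
right-hand side is $k_c-k_ak_b$. Otherwise $u_1$ or $v_1$ is an interior vertex, of
weight at least $k_c$, and the right-hand side is at most $0$.
\end{proof}

We next show that a minimal reducible window can be multiplied out without loss.
The proof exchanges the strip along the missing diagonal for something cheaper.

\begin{lemma}\label{lem:safe}
Let $W=[a,b]$ be minimal reducible. Then every interior vertex of $W$ has weight
greater than $k_ak_b$, and every optimal triangulation of the polygon contains
$ab$.
\end{lemma}

\begin{proof}
In Lemma~\ref{lem:split}, minimality gives $G([a,c])=G([c,b])=0$, whereas
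$G(W)\ge g(W)>0$. Hence $k_c>k_ak_b$, which is the first claim.

Suppose that a triangulation lacks $ab$. Apply Observation~\ref{obs:strip} with
$x=a$ and $y=b$, where the $u_i$ lie in $W$. Put $u_0=a$ and $u_{\alpha+1}=b$. The
windows $[u_i,u_{i+1}]$ are not reducible, so the triangles within them cost at
least
\[
  S(W)-\sum_{i=0}^{\alpha}k_{u_i}k_{u_{i+1}} .
\]
Let $V=k_a\sum_{j=1}^{\beta-1}k_{v_j}k_{v_{j+1}}$. All weights are at least $1$, and
$k_{u_i}\ge k_a$ for $1\le i\le\alpha$. Hence the strip costs at least
\[
  \sum_{i=0}^{\alpha-1}k_{u_i}k_{u_{i+1}}+k_{u_\alpha}k_bk_{v_\beta}+V .
\]
The sum of these two bounds is
\begin{align*}
  S(W)+k_{u_\alpha}k_b(k_{v_\beta}-1)+V
  &\ge S(W)-k_ak_b+k_ak_bk_{v_\beta}+V\\
  &>\Topt(W)+k_ak_bk_{v_\beta}+V .
\end{align*}
The last expression is the cost of covering the same region by an optimal
triangulation of $W$ and the fan from $a$ on $a,v_1,\dots,v_\beta,b$. So the given
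triangulation is not optimal.
\end{proof}

To \emph{contract} a window is to commit to an optimal triangulation of it and to
delete its interior vertices. By Lemma~\ref{lem:safe}, contracting a minimal
reducible window $W$ lowers the optimal cost by exactly $\Topt(W)$ and never
deletes $m$.

\begin{definition}[$d$-reduction]
A \emph{$d$-reduction} is a sequence of contractions of minimal reducible windows
of length at most $d+1$, after which no window that avoids $m$ and has length at
most $d+1$ is reducible. \emph{Algorithm $A_d$} performs a $d$-reduction and
triangulates the remaining polygon by the fan from $m$.
\end{definition}

Our results hold for every choice of $d$-reduction. One can be found with
$O(d^2n)$ arithmetic operations, as follows. Push the vertices other than $m$ onto
a stack in cyclic order, starting after $m$. After each push and each contraction,
compute $S$ and $\Topt$ for the windows of length at most $d+1$ that end at the top,
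shortest first, and contract the first reducible one. Windows that end below the
top are unchanged and were already found not to be reducible, so the contracted
window is minimal. With their stored values, the usual recurrence handles each of
the at most $2n$ events in $O(d^2)$ operations.

The reduction stage of Chin's algorithm, as given in \citet[Algorithm~2]{lkb}, is a
$1$-reduction. Its forward scan leaves no inner entry of the deque that satisfies
\eqref{eq:chin}. It then tests the two end entries until both fail, and deleting an
end entry affects only the tests at the ends. (On a triangle, the test merely
commits to that triangle.) Thus Chin's algorithm is an implementation of $A_1$. The
algorithm \RAM{} \citep[Algorithm~3]{lkb} is the same reduction followed by a
cheapest fan.

We now bound the savings that survive a $d$-reduction. Call a window \emph{long} if
its length is at least $p=d+2$, and \emph{short} otherwise. The \emph{height} $H(X)$
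of a long window is the least weight of an interior vertex. A \emph{packing} of $W$
is a possibly empty set of edge-disjoint long subwindows. Let $\Pi(W)$ be the
maximum of $\sum_X(H(X)-1)$ over all packings of $W$.

\begin{lemma}\label{lem:packing}
If $W$ has no short reducible subwindow, then $G(W)\le\Pi(W)$.
\end{lemma}

\begin{proof}
If $W$ is short, then $G(W)=0$ by \eqref{eq:G}. For long $W=[a,b]$, we prove by
induction on the length the stronger inequality
\begin{equation}\label{eq:induct}
  G(W)\le\Pi(W)+1-\min\{H(W),\,k_ak_b\}.
\end{equation}
Let $c$ be an interior vertex with $k_c=H(W)$, and put $X=[a,c]$ and $Y=[c,b]$. We
claim that
\begin{equation}\label{eq:parts}
  G(X)+G(Y)\le\Pi(W)+1-k_c .
\end{equation}
If $X$ and $Y$ are both short, the left-hand side is $0$, and the packing $\{W\}$
shows that $\Pi(W)\ge k_c-1$. Otherwise assume by symmetry that $X$ is long. Both
$H(X)$ and $k_ak_c$ are at least $k_c$, so induction gives $G(X)\le\Pi(X)+1-k_c$. We
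also have $G(Y)\le\Pi(Y)$ and $\Pi(X)+\Pi(Y)\le\Pi(W)$. This proves
\eqref{eq:parts}.

Since $\max\{0,k_c-k_ak_b\}=k_c-\min\{k_c,k_ak_b\}$, Lemma~\ref{lem:split} turns
\eqref{eq:parts} into \eqref{eq:induct}.
\end{proof}

A long window of height $t$ thus accounts for a saving of at most $t-1$, while the
fan spends at least $dt^2+2t$ on it. Adding up gives the upper bound.

\begin{lemma}\label{lem:upper}
Let $q=\lfloor(n-1)/p\rfloor$. If $q=0$, then $A_d$ is optimal on length $n$.
Otherwise its factor on length $n$ is at most
\[
  \rho_{d,n}:=1+\frac1{2d+1+2\sqrt{d(n-1)/q}} .
\]
\end{lemma}

\begin{proof}
Let $W$ consist of all vertices of the reduced polygon except $m$. The reduced
polygon is then a copy of $W^*$, and its fan from $m$ costs $S(W)$. By
Lemma~\ref{lem:safe}, the cost $T$ of the output satisfies $T-\Topt=G(W)$. If $q=0$,
then $W$ is short and $G(W)=0$.

Let $q\ge1$, and take a packing that attains $\sigma:=\Pi(W)$. It has at most $q$
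windows $X_i$, because $|W|\le n-1$. Write $H(X_i)=1+s_i$, so that $\sum_is_i=\sigma$.
The two end edges of $X_i$ contribute at least $1+s_i$ each to $S(X_i)$, and it has
at least $d$ other edges, which contribute at least $(1+s_i)^2$ each. Hence
\[
  S(X_i)\ge|X_i|+(2d+2)s_i+ds_i^2 .
\]
Every other edge of $W$ contributes at least $1$ to $T$. So does each of the
$n-1-|W|$ triangles chosen by the reduction. By the Cauchy--Schwarz inequality,
\[
  T\ge n-1+(2d+2)\sigma+d\sigma^2/q .
\]
Lemma~\ref{lem:packing} gives $T-\Topt\le\sigma$. Therefore
\[
  \Topt\ge n-1+(2d+1)\sigma+d\sigma^2/q
  \ge\sigma\Bigl(2d+1+2\sqrt{d(n-1)/q}\Bigr),
\]
and $T/\Topt\le1+\sigma/\Topt\le\rho_{d,n}$.
\end{proof}

\section{Essential parenthesisations do not lower the factor}\label{sec:combs}

Choosing the best fan repairs Chin's example $(1,1,t,t,1)$. However, a fan can only
repair the copies of this example that are next to its centre.

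\begin{example}\label{ex:80}
Let $n=80$ and let $\bk$ consist of $27$ repetitions of $1,3,3$. No vertex satisfies
\eqref{eq:chin}, so \RAM{} returns a cheapest fan of the whole polygon. The products
along the sides add up to $27\cdot15=405$. A fan from a vertex of weight $1$ costs
$405-6=399$, and a fan from a vertex of weight $3$ costs $3(405-12)=1179$.

Alternatively, triangulate each of the $27$ quadrilaterals $(1,3,3,1)$ at cost
$9+3$, and the remaining $27$-gon of ones at cost $25$. The total is $349$, and
$399/349>1.143>8/7$.
\end{example}

In this example, some tests fail by a tie. We now construct instances on which they
fail strictly, and on which no other valid test of the same size succeeds.

\begin{definition}[Safe rule]\label{def:safe}
A \emph{rule of order $d$} reads the weights in a window of length at most $d+1$.
It may also use the position of the window, the number of vertices, and the
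smallest weight of the polygon. As a function of these data, it either does nothing
or \emph{acts}: it commits to a triangulation of a subwindow of length at least $2$
and deletes the interior vertices of that subwindow. The rule is \emph{safe} if,
whenever it acts on a polygon, some optimal triangulation of that polygon contains
the committed triangles.
\end{definition}

By Lemma~\ref{lem:safe}, the steps of a $d$-reduction are safe rules of order $d$.

\begin{definition}[Comb]
Let $n\ge d+3$ and let $t>1$ be real. A \emph{comb} is a sequence
$\bk\in\{1,t\}^{n+1}$ with $k_n=k_0=k_1=1$ in which every maximal run of $t$'s has
$d+1$ entries. Its \emph{teeth} are the windows with weights $(1,t,\dots,t,1)$. For
$0<\delta<(t-1)/2$, the \emph{perturbed comb} $\bk^\delta$ is obtained by raising
$k_1$ and $k_n$ to $1+\delta$, and every $1$ among $k_2,\dots,k_{n-1}$ to $1+2\delta$.
\end{definition}

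A tooth has length $d+2$, so it is one edge too long to be seen by a rule of order
$d$. To prove that no safe rule acts, we change the weights that it cannot see.

\begin{lemma}\label{lem:comb}
In a perturbed comb, every window $X$ with $2\le|X|\le d+1$ has $g(X)<0$. If $t$ and
$\delta$ are rational, then no safe rule of order $d$ acts on this instance.
\end{lemma}

\begin{proof}
\emph{Step 1. Show that $g(X)<0$.}
We write $k_i$ for the perturbed weights. Any three vertices $x,y,z$ that occur in
this order in $X$ satisfy $k_y\le\max\{k_x,k_z\}$. Suppose otherwise. If $k_y=t$, then
$X$ contains a whole tooth. If $k_y=1+2\delta$, then $x,z\in\{n,0,1\}$, so $X$ contains
$[1,n]$. In both cases $|X|\ge d+2$. If $k_y\le1+\delta$, then at most one vertex is
lighter than $y$. Each case is a contradiction.

Let $\cA$ be an optimal triangulation of $X$, with the vertices of each triangle
listed in the order of $X$. Its diagonals cancel in the sum
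\begin{align*}
  g(X)&=\sum_{(x,y,z)\in\cA}(k_xk_y+k_yk_z-k_xk_z-k_xk_yk_z)\\
      &=\sum_{(x,y,z)\in\cA}k_xk_yk_z
        \Bigl(\frac1{k_x}+\frac1{k_z}-\frac1{k_y}-1\Bigr).
\end{align*}
Every term is at most $0$. A term vanishes only if one of $x,z$ is vertex $0$ and the
other has weight $k_y$. Now $\cA$ contains a triangle of three consecutive vertices.
Its term is negative, because $k_1<k_2$ and $k_n<k_{n-1}$.

\emph{Step 2. Show that no safe rule acts.}
Suppose that a safe rule acts after reading a window $V$. Lower all weights outside
$V$ to the smallest weight, $1$. The rule receives the same data and acts again. So
some optimal triangulation of the new polygon joins the ends of a subwindow
$X=[a,b]$ of $V$ with $|X|\ge2$. Choose $X$ maximal with this property.

Let $z$ be the third vertex of the triangle on the other side of $ab$. By
maximality, $z\notin V$, so $z$ has weight $1$. The triangles on $X$ and $z$ cost at
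least $\Topt(X)+k_ak_b$. By Step~1, this exceeds the cost $S(X)$ of the fan from $z$
on the same vertices, which contradicts optimality.
\end{proof}

To \emph{sweep} a window is to triangulate it by the fan from its first vertex, that
is, to multiply it out from left to right. Let a comb have $q$ teeth and put
$r=n-1-pq$. In $\cE_n^0$, the triangles on a tooth $[a,b]$ cost $dt^2+2t$. They can be
replaced by a sweep and the triangle $(0,a,b)$, which cost $dt^2+t+1$. Hence
\begin{equation}\label{eq:combcost}
  T(\cE_n^0,\bk)=q(dt^2+2t)+r,\qquad
  \Topt(\bk)\le U:=q(dt^2+t+1)+r ,
\end{equation}
and $U\ge n-1$. For $t=t_d$, equality in \eqref{eq:eta} means that
$dt^2+2t=\rho_d(dt^2+t+1)$. In that case,
\begin{equation}\label{eq:combratio}
  T(\cE_n^0,\bk)\ge\rho_dU-r .
\end{equation}

Costs are continuous in the weights, and every comb is a limit of rational
perturbed combs. This gives the following.

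\begin{observation}\label{obs:limit}
Suppose that an algorithm returns a member of a fixed set $\cF$ on all rational
perturbed combs of length $n$. Then its factor on length $n$ is at least
$\min_{\cA\in\cF}T(\cA,\bk)/U$ for every comb $\bk$ of length $n$.
\end{observation}

We first deduce that Lemma~\ref{lem:upper} is sharp for every $d$ and $n$.

\begin{theorem}\label{thm:exact}
For $d\ge1$ and $n\ge d+3$, the factor of $A_d$ on length $n$ is exactly
$\rho_{d,n}$. This is at most $\rho_d$, with equality if and only if $d+2$ divides
$n-1$.
\end{theorem}

\begin{proof}
On a perturbed comb, $A_d$ contracts nothing and $m=0$, so it returns $\cE_n^0$. Take
a comb with $q=\lfloor(n-1)/p\rfloor$ teeth and $t=1+s$, where
$s=\sqrt{(n-1)/(dq)}$. By \eqref{eq:combcost},
\[
  \frac{T(\cE_n^0,\bk)}{U}=1+\frac{qs}{n-1+(2d+1)qs+dqs^2}=\rho_{d,n}.
\]
Observation~\ref{obs:limit} and Lemma~\ref{lem:upper} give the first claim. The
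second holds because $(n-1)/q\ge p$, with equality exactly when $p$ divides $n-1$.
\end{proof}

For Chin's algorithm, the term $n-1$ under the root in \eqref{eq:quoted} must
therefore be divided by $\lfloor(n-1)/3\rfloor$. The quoted formula is the value for a
comb with a single tooth. Table~\ref{tab:chin} compares the two.

\begin{table}[htbp]
\centering
\caption{Worst-case cost increase (percentage) of Chin's algorithm on length $n$.}
\label{tab:chin}
\medskip
\begin{tabular}{lccccccc}
\toprule
$n$ & 4 & 5 & 6 & 7 & 8 & 9 & 10\\
\midrule
Formula \eqref{eq:quoted} & 15.47 & 14.29 & 13.38 & 12.66 & 12.06 & 11.55 & 11.11\\
Theorem~\ref{thm:exact}   & 15.47 & 14.29 & 13.38 & 15.47 & 14.83 & 14.29 & 15.47\\
\bottomrule
\end{tabular}
\end{table}

On the same instances, choosing the best fan saves only a bounded amount.

\begin{theorem}\label{thm:ram}
Let $d\ge1$ and $n\ge d+3$. A $d$-reduction followed by a cheapest essential
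parenthesisation has a factor on length $n$ between $\rho_d-(d+14)/(n-1)$ and
$\rho_d$. In particular, the factor of \RAM{} over all lengths is exactly $2/\sqrt3$.
\end{theorem}

\begin{proof}
The output is no more expensive than that of $A_d$, so Lemma~\ref{lem:upper} gives
the upper bound for all lengths. For the lower bound, take a comb with $t=t_d$ and
$\lfloor(n-1)/p\rfloor$ teeth, so that $r\le d+1$. Let $D$ be the sum of $k_xk_y$ over
all sides $xy$ of the polygon. Then $T(\cE_n^0,\bk)=D-2$. Every fan has a separate
triangle on each of the sides not at its centre. By \eqref{eq:combratio}, for every
$h$,
\[
  T(\cE_n^h,\bk)\ge D-2t_d^2\ge T(\cE_n^0,\bk)-13\ge\rho_dU-(d+14).
\]
Now apply Lemma~\ref{lem:comb} and Observation~\ref{obs:limit}, and use $U\ge n-1$.
\end{proof}

\section{A fixed gain needs exponentially many candidates}\label{sec:menus}

One might hope that the essential parenthesisations are simply the wrong
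candidates. In this section, we allow any candidates and any safe rules.

\begin{definition}[$(d,M)$-algorithm]
A \emph{$(d,M)$-algorithm} for length $n$ applies safe rules of order $d$, any number
of times and in any order. It then chooses the cheapest of at most $M$
\emph{candidate} triangulations of the remaining polygon. The set of candidates may
depend on $n$ and on the number of remaining vertices, but not on the weights.
\end{definition}

For example, \RAM{} is a $(1,n+1)$-algorithm. The lower bound below has two
ingredients. A triangulation can only gain over the fan at vertices that lie in a
single triangle. If the teeth of a comb are shifted at random, then such a vertex
loses on average. A standard exponential moment argument then gives one comb that is
bad for all candidates at once.

\begin{theorem}\label{thm:lower}
For all $d\ge1$, $M\ge1$ and $n\ge3$, every $(d,M)$-algorithm has a factor on length
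$n$ of at least
\[
  \rho_d-36\sqrt{\frac{(d+2)\ln(2M)}{n-1}} .
\]
\end{theorem}

\begin{proof}
Let $\xi$ denote the square root. If $\xi>1/40$, the bound is less than $1$. So assume
that $\xi\le1/40$, which implies $n\ge d+3$. Let $\cF$ be the set of candidates for
$n+1$ vertices. By Lemma~\ref{lem:comb}, Observation~\ref{obs:limit} applies to
$\cF$. We use combs with $t=t_d=1+s$, where $s^2=p/d\le3$.

\emph{Step 1. Bound the gain of a triangulation.}
Write $k_v=1+y_v$, with indices modulo $n+1$, and let $\tau_v$ be the number of
triangles of $\cA$ at $v$. A side lies in one triangle and a diagonal in two.
Expanding the costs and dropping the cubic terms gives
\[
  T(\cA,\bk)\ge n-1+\sum_v\tau_vy_v+\sum_{\text{sides }uv}y_uy_v
     +2\sum_{\text{diagonals }uv\text{ of }\cA}y_uy_v .
\]
In a comb, $T(\cE_n^0,\bk)=n-1+2\sum_vy_v+\sum_{\text{sides }uv}y_uy_v$. Call $v$ a
\emph{tip} of $\cA$ if $\tau_v=1$. The neighbours of a tip are joined by a diagonal,
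and distinct tips give distinct diagonals because $n\ge4$. Hence
\begin{equation}\label{eq:tips}
  T(\cA,\bk)\ge T(\cE_n^0,\bk)+\sum_{\text{tips }v}Z_v,
  \qquad Z_v:=2y_{v-1}y_{v+1}-y_v .
\end{equation}

\emph{Step 2. Construct a random comb.}
Put $L=\lceil1/(2\xi)\rceil-1$, $B=(L+1)p$ and $J=\lfloor(n-2)/B\rfloor$. Fix $J$
disjoint blocks of $B$ consecutive vertices among $2,\dots,n-1$. For each block,
independently choose $\varphi$ uniformly from $\{0,\dots,p-1\}$. Fill the block with
$\varphi$ ones, then $L$ copies of the $p$ entries $t,\dots,t,1$, and then $p-\varphi$
ones. All vertices outside the blocks get weight $1$. The result is a comb with $JL$
teeth and $r=n-1-JLp\le B+pJ$.

Number the positions of a block from $0$, and call those from $p$ to $Lp-2$
\emph{regular}. A regular vertex $v$ and its two neighbours each have weight $1$ for
exactly one value of $\varphi$. These three values are distinct, since $p\ge3$.
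Therefore
\[
  \mathbb{E}Z_v=2s^2\,\frac dp-s\,\frac{d+1}{p}
  =2-\frac{d+1}{\sqrt{d(d+2)}}\ge2-\frac2{\sqrt3}>\frac45 ,
\]
and $|Z_v|\le6$. Each block has $2p+1$ other vertices, and each of them has
$Z_v\ge-s$. Outside the blocks, $Z_v\ge0$. So the tips that are not regular contribute
at least $-s(2p+1)J\ge-5pJ$ to \eqref{eq:tips}.

\emph{Step 3. Handle all candidates at once.}
Fix $\cA\in\cF$. Let $Y_i$ be the sum of $Z_v$ over the $e_i\le B$ regular tips in
block $i$, and let $Y(\cA)=\sum_iY_i$. Then $\mathbb{E}Y_i\ge4e_i/5$ and
$|Y_i|\le6e_i$. Put $\theta=1/(45B)$. Since $\exp(-x)\le1-x+x^2$ for $|x|\le1$,
\[
  \mathbb{E}\exp(-\theta Y_i)\le1-\tfrac45\theta e_i+36\theta^2e_iB=1 .
\]
The $Y_i$ are independent, so $\mathbb{E}\sum_{\cA\in\cF}\exp(-\theta Y(\cA))\le M$.
Hence there is a comb for which $Y(\cA)\ge-45B\ln M$ for all $\cA\in\cF$. For this
comb, \eqref{eq:combratio} and \eqref{eq:tips} give
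\[
  \min_{\cA\in\cF}T(\cA,\bk)\ge\rho_dU-B-6pJ-45B\ln M
  \ge\rho_dU-6pJ-45B\ln(2M).
\]
Finally, $U\ge n-1\ge JB$. The factor is thus at least
\[
  \rho_d-\frac6{L+1}-45(L+1)\xi^2
  \ge\rho_d-12\xi-\tfrac{45}2\xi-45\xi^2\ge\rho_d-36\xi . \qedhere
\]
\end{proof}

Thus, for fixed $d$, no family of $2^{o(n)}$ candidates lowers the factor below
$\rho_d$. We now show that the square root is of the right order. The reason is that a
reduced instance on which the fan is almost as bad as possible consists mostly of
long runs of teeth. A short description then locates many of them. The statement
concerns the number of candidates, not the time needed to evaluate them.

\begin{theorem}\label{thm:upper}
For every $d\ge1$ there is a constant $c_d>0$ with the following property. For all
sufficiently large $n$ and all $M$ with $n^3\le M\le2^n$, some $(d,M)$-algorithm has a
factor on length $n$ of at most $\rho_d-c_d\sqrt{(\ln M)/n}$.
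\end{theorem}

\begin{proof}
The algorithm starts with a $d$-reduction. This adds the same amount to the cost of
the output and to the optimum, so it suffices to bound the ratio on the reduced
polygon. Let $W$ consist of its vertices other than $m$, and put $\ell=|W|\le n-1$ and
$S=S(W)$. The fan from $m$ costs $S$, and the optimum is $S-G(W)$. To sweep a subwindow
$[a,b]$ \emph{within the fan} is to replace the triangles on its edges by its sweep
and the triangle $(m,a,b)$. The savings from edge-disjoint subwindows add up.

\emph{Step 1. Show that only teeth are extremal.}
Sweeping a tooth $(1,t_d,\dots,t_d,1)$ within the fan saves $t_d-1>1$. Fix an open
neighbourhood of this weight vector in which the saving is at least $1$ and all
weights are at most $3$. Call a window \emph{good} if it has length $p$ and its weights
lie in this neighbourhood.

For a long window $X$, put $f(X)=(H(X)-1)/S(X)$. We have
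$S(X)\ge(|X|-2)H(X)^2+2H(X)$. By \eqref{eq:eta}, it follows that
$f(X)\le\eta_{d+1}<\eta_d$ if $|X|>p$. For $|X|=p$, it follows that $f(X)\le\eta_d$, with
equality only at $(1,t_d,\dots,t_d,1)$. On length $p$, the function $f$ is continuous
on $[1,\infty)^{p+1}$. It also tends to $0$ at infinity: every vertex has an interior
neighbour, so $S(X)$ is at least $H(X)$ times the largest weight. By compactness,
there is $\kappa\in(0,\eta_d]$, depending only on $d$, such that $f(X)\le\eta_d-\kappa$
for every long window that is not good.

\emph{Step 2. Define the candidates.}
Let $\varepsilon>0$ and $B=\lfloor\kappa/(72\varepsilon)\rfloor$. Assume that
$\varepsilon$ is so small that $B\ge4p$. Then $\varepsilon\le\kappa/2$ and
$\varepsilon\le1/(144p)$. For each possible position of $m$, include the fan from $m$
and the following modifications of it.
\begin{itemize}
\item If $\ell<B$ and $p$ divides $\ell$, cut $W$ into windows of length $p$ and sweep
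all of them.
\item If $\ell\ge B$, mark $J=\lfloor\ell/B\rfloor\ge\ell/(2B)$ consecutive blocks of $B$
edges in $W$. Put $K=\lceil72p\varepsilon\ell/B\rceil$, so that $K\le J$. Choose $K$
blocks whose indices are consecutive modulo $J$. In each of them, either do nothing,
or choose a residue modulo $p$ and sweep all windows of length $p$ in the block that
start at a position with this residue.
\end{itemize}
Since $B\ge\kappa/(144\varepsilon)$, there are at most
$n(n+1)(p+1)^{1+C\varepsilon^2n}$ candidates, where $C$ depends only on $d$.

\emph{Step 3. Show that some candidate has ratio at most $\rho_d-\varepsilon/2$.}
Take a packing that attains $\Pi(W)$. Call an edge of $W$ \emph{bad} if it lies in no
good window of this packing, and let $S'$ be the contribution of the bad edges to $S$.
Lemma~\ref{lem:packing} and Step~1 give
\[
  G(W)\le\eta_dS-\kappa S',\qquad\text{that is,}\qquad
  S-G(W)\ge S/\rho_d+\kappa S' .
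\]
If $\kappa S'\ge\varepsilon S$, then the fan has ratio at most
$\rho_d/(1+\rho_d\varepsilon)\le\rho_d-\varepsilon/2$.

Otherwise $S'<\varepsilon S/\kappa\le S/2$. Each edge of a good window contributes at
most $9$, so $S\le18\ell$. Each bad edge contributes at least $1$, so there are at most
$18\varepsilon\ell/\kappa\le\ell/(4B)$ bad edges. It suffices to find a candidate that
saves at least $18\varepsilon\ell\ge\varepsilon S$, since its ratio is then at most
$\rho_d(1-\varepsilon)$.

If $\ell<B$, there are no bad edges. Then $W$ is a succession of good windows, and
sweeping them saves at least $\ell/p\ge18\varepsilon\ell$.

If $\ell\ge B$, at most $J/2$ blocks contain a bad edge. By averaging, some choice of
$K$ blocks in Step~2 includes at least $K/2$ blocks without one. In such a block, the
good windows of the packing follow one another without gaps, so they start at the
same residue modulo $p$. At least $B/p-2\ge B/(2p)$ of them lie entirely in the block.
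Sweeping them in all these blocks gives a candidate that saves at least
$KB/(4p)\ge18\varepsilon\ell$.

\emph{Step 4. Choose $\varepsilon$.}
Let $\varepsilon=2c_d\sqrt{(\ln M)/n}$. Since $M\le2^n$, a small enough $c_d$ ensures
both $B\ge4p$ and $(p+1)^{C\varepsilon^2n}\le M^{1/6}$. For large $n$ we also have
$n(n+1)(p+1)\le n^{5/2}\le M^{5/6}$. So there are at most $M$ candidates.
\end{proof}

In summary, for fixed $d$, large $n$ and $n^3\le M\le2^n$, the best factor of a
$(d,M)$-algorithm is $\rho_d-\Theta(\sqrt{(\log M)/n})$. The essential parenthesisations
gain $O(1/n)$ over $\rho_d$, and the best family of $n^3$ candidates gains
$\Theta(\sqrt{(\log n)/n})$.

\section{Conclusions}\label{sec:conclusions}

We studied algorithms that shorten a matrix chain by safe local rules and then choose
among parenthesisations fixed in advance. Minimising over the essential
parenthesisations leaves Chin's factor at $2/\sqrt3$, so the bound $1.143$ and the
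conjectured improvement of it do not hold. No other safe rule of the same order does
better, even with any subexponential number of candidates. Reading more dimensions
does help: for rules of order $d$ and subexponentially many candidates, the best
factor is exactly $\rho_d$, and it is attained in $O(d^2n)$ time.

The lower bounds concern this design and not linear-time algorithms in general. They
do not cover rules that may sacrifice optimality, or rules that carry information
from one window to another. We have also not determined the exact factor of \RAM{} on
each length, nor the least length on which it exceeds $8/7$.

\end{document}
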